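\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\oY}{\overline{Y}}
\newcommand{\oD}{\overline{D}}
\newcommand{\dcon}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\osc}{osc}

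\begin{document}
\title{Sample autocovariances of a L\'evy driven moving average observed at renewal times that depend on the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A L\'evy driven moving average is observed at renewal times obtained by repeating a stopping rule, for instance at exit times or jump times of the driving process. We show that the sample autocovariances and autocorrelations are asymptotically normal if the driving process has four moments, the waiting times have finite mean, and the variation measure of the kernel has a moment of order $3/4$. For a class of kernels with monotone tails, and waiting times with a moment of order greater than one, asymptotic normality holds if and only if the autocovariance function of the moving average is square integrable, whatever the rule. This answers a question of Brandes and Curato, whose theorem for independent sampling we also obtain under weaker hypotheses. The results are applied to the Ornstein--Uhlenbeck process.
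\end{abstract}

\noindent{\bf Mathematics subject classification:} 60F05, 60G51, 60G40, 62M10.

\medskip
\noindent{\bf Key words:} central limit theorem, endogenous sampling, L\'evy process, long memory, moving average, renewal sequence, sample autocovariance, stopping time.

\section{Introduction}

This paper concerns the sample moments of a continuous time moving average
\begin{equation}\label{X}
X_t=\int_\R f(t-s)\dd L_s,\qquad t\in\R,
\end{equation}
when the observations are triggered by the noise $L$ itself. Throughout, $f\in L^2(\R)$, and $L$ is a two-sided c\`adl\`ag L\'evy process with L\'evy measure $\nu$ such that
\[
\E L_1=0,\qquad \sigma^2:=\E L_1^2>0,\qquad \E L_1^4<\infty .
\]
The autocovariance function of $X$ is $\gamma_X(t)=\sigma^2\int f(u)f(u+t)\dd u$.

For discrete time linear processes, Hannan \cite{Ha} identified square integrability of the spectral density as the condition for asymptotic normality of serial correlations. Horv\'ath and Kokoszka \cite{HK} describe the limits under long memory. Lattice samples of \eqref{X} are treated by Cohen and Lindner \cite{CL}, Spangenberg \cite{Sp}, and Nielsen and Pedersen \cite{NP}. The work closest to ours is by Brandes and Curato \cite{BC}. Their main result, Theorem 4.7, is a central limit theorem for sample autocovariances along a renewal sequence independent of $L$, and their concluding section asks what happens without independence. Later papers on renewal sampling, which deal with mixing \cite{BCS}, Whittle estimation \cite{BFS} and partial sums under long memory \cite{OP}, also work with independent sampling. Dependent observation times have been studied for Markov processes \cite{DG} and for high frequency data \cite{Fu}. We know of no such result for the sample autocovariances of \eqref{X}.

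We use the following sampling scheme. Let $(L_t)_{t\ge0}$ be a L\'evy process with respect to a filtration $(\F_t)_{t\geq0}$ satisfying the usual conditions. Let $0=T_0\le T_1\le\cdots$ be finite stopping times, and put $W_n=T_n-T_{n-1}$. We assume that $P(W_1>0)>0$ and that the \emph{cycles}
\begin{equation}\label{cyc}
\xi_n=\big(W_n,\ (L_{(T_{n-1}+s)\wedge T_n}-L_{T_{n-1}})_{s\ge0}\big),\qquad n\ge1,
\end{equation}
are i.i.d.\ and independent of $(L_t)_{t\le0}$. Thus one possibly randomized stopping rule is applied afresh after each observation. The observer may wait until $L$ has moved by a given amount, or until it makes a jump of a given kind. The scheme of \cite{BC} is the case in which $(W_n)$ is independent of $L$. We call it \emph{independent sampling}. The observations are $Y_n=X_{T_n}$, and we consider $\oY_n=\frac1n\sum_{k=1}^nY_k$ and
\[
\gamma_n^*(p)=\frac1n\sum_{k=1}^nY_kY_{k+p},\qquad
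\widehat\gamma_n(p)=\frac1n\sum_{k=1}^{n-p}(Y_k-\oY_n)(Y_{k+p}-\oY_n).
\]

Our main result, Theorem \ref{main}, gives joint asymptotic normality of the $\widehat\gamma_n(p)$ for \emph{every} stopping rule with $\E W_1<\infty$, provided that $\int(1+|u|)^{3/4}|\mathrm df|(u)<\infty$. This covers all CARMA kernels and fractional L\'evy noise with memory parameter $0<d<1/4$. No density or non-lattice condition is placed on $W_1$. The theorem also contains Theorem 4.7 of \cite{BC}, without its logarithmic moment conditions on $L$ and $f$ and without its short memory condition for $\widehat\gamma_n$. Theorem \ref{iff} shows that, for kernels with monotone tails and $\E W_1^{1+\delta}<\infty$, the exact criterion is $\gamma_X\in L^2(\R)$. The condition $\E W_1<\infty$ cannot be weakened to finiteness of all moments of order less than one.

Dependence has visible effects. The observations are in general neither stationary nor centred. The uncentred statistic $\gamma^*_n$ can lose the rate $\sqrt n$ when $\widehat\gamma_n$ keeps it. The estimators of the Ornstein--Uhlenbeck parameter proposed in \cite{BC} can be inconsistent, and we give a replacement.

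The proofs in \cite{BC} condition on the sampling times, after which $L$ is still a L\'evy process. This is no longer available. Instead we write $Y_k$ as a mixture of increments of $L$ seen from $T_k$, and show that these increments satisfy the same moment bounds as at a fixed time. Products of increments are then summed by the dyadic decomposition familiar from Young integration \cite{Yo}. The approximation by finitely dependent sequences goes back to Ibragimov \cite{Ib}, and the truncation of the kernel follows \cite{CL,BC}.

Section 2 contains the estimates for increments. Sections 3 and 4 treat the sample mean and the sample autocovariance, Section 5 the Ornstein--Uhlenbeck process, and Section 6 lists what remains open.

\section{Preliminaries}

We write $\|\cdot\|_q$ for the norm of $L^q(P)$, $|\cdot|_q$ for that of $L^q(\R)$ or $\ell^q$, and $\br u=1+|u|$. Put $\mu=\E W_1$. For $\delta\in[0,1/2]$, condition $(W_\delta)$ means $\E W_1^{1+\delta}<\infty$. Lags $p$ range over a fixed set $\{0,\dots,h\}$. Positive constants $C,c$ may depend on $h$, $\delta$ and the laws of $L_1$ and $W_1$. They depend on a kernel only when that kernel has been fixed.

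For $n<0$ set $T_n=n\mu$, or $T_n=n$ if $\mu=\infty$, and define $\xi_n$ for $n\le0$ by \eqref{cyc}. Then all cycles are independent. With $e^{-\lambda_0}=\max(\E e^{-W_0},\E e^{-W_1})<1$, Markov's inequality gives
\begin{equation}\label{exp}
P(T_{k+j}-T_k\le t)\le e^{t-\lambda_0j},\qquad k\in\Z,\ j\ge0 .
\end{equation}

For $\alpha\ge1/2$, let $\V_\alpha$ be the space of right-continuous functions $f$ of bounded variation that vanish at $\pm\infty$ and satisfy
\[
[f]_\alpha:=\int_\R\br u^\alpha\,|\mathrm df|(u)<\infty .
\]
Such a function can be written as $f=\int e_u\dd f(u)$, where $e_u=\one_{[u,\infty)}-\one_{[0,\infty)}$. As $|e_u|_2=|u|^{1/2}$, we have $f\in L^2(\R)$, and Fubini's theorem gives $X_t=\int(L_{t-u}-L_t)\dd f(u)$ a.s. The right side is c\`adl\`ag in $t$, by Doob's inequality and dominated convergence. We always use this version, so that
\begin{equation}\label{rep}
Y_k=\int_\R D_k(u)\dd f(u),\qquad D_k(u):=L_{T_k-u}-L_{T_k}.
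\end{equation}
Under independent sampling we allow any $f\in L^2(\R)$ and use any measurable version of $X$. If $\mu<\infty$ and $f\in\V_\alpha$, then
\begin{equation}\label{taper}
f_N(t):=f(t)\Big(1-\frac{|t|}{N\mu}\Big)^+\quad\text{satisfies}\quad [f-f_N]_\alpha\to0\quad(N\to\infty).
\end{equation}
This follows from the product rule, dominated convergence and $\br t^\alpha f(t)\to0$.

We say that random vectors $\zeta_n$ have \emph{property} (N) if they converge in distribution to a centred, possibly degenerate, normal vector and their second moments converge to those of the limit. By \cite[Proposition 6.3.9]{BD}, property (N) is preserved under limits in the norm $\sup_n\|\zeta_n\|_2$.

We need several classical inequalities. For martingale differences $\eta_i$ and $q\ge2$, Burkholder's inequality gives $\|\sum\eta_i\|_q^2\le C\sum\|\eta_i\|_q^2$. For independent centred $\eta_i$, the von Bahr--Esseen inequality gives $\E|\sum\eta_i|^q\le2\sum\E|\eta_i|^q$ for $1\le q\le2$, and Rosenthal's inequality gives $\E(\sum\eta_i)^8\le C(\sum\E\eta_i^2)^4+C\sum\E\eta_i^8$.

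Let $M$ stand for $L$, for the compensated sum of the jumps of $L$ exceeding some level in modulus, or for the difference of the two. Put $s^2=\E M_1^2$ and $\kappa_q=\int|x|^q\nu_M(\mathrm dx)$. For predictable $H$ and $q\ge2$, Kunita's inequality (\cite[Section 4.4]{Ap}, with the Burkholder--Davis--Gundy inequality for the Gaussian part) states that
\begin{equation}\label{kun}
\E\sup_{t\geq0}\Big|\int_0^tH\dd M\Big|^q\le C_q\,\E\Big[\Big(s^2\int_0^\infty H_t^2\dd t\Big)^{q/2}+\kappa_q\int_0^\infty|H_t|^q\dd t\Big].
\end{equation}
Write $\osc(M,I)=\sup_{t,t'\in I}|M_t-M_{t'}|$. Let $\tau$ be a stopping time and $w>0$. Applying \eqref{kun} to the indicators of $(iw,(i+1)w]\cap(0,\tau]$ and summing yields
\begin{equation}\label{grid}
\sum_{i\ge0}\E\osc\big(M_{\cdot\wedge\tau},[iw,(i+1)w]\big)^q\le C\,\E\big[\tau\big(s^q(\tau\wedge w)^{q/2-1}+\kappa_q\big)\big].
\end{equation}

The first lemma says that no stopping rule of finite mean can distort the order of magnitude of these moments, in any window before or after an observation.

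\begin{lemma}\label{osc}
Let $\mu<\infty$, or let the sampling be independent. For $q\in\{4,8\}$, $k\in\Z$, $w\ge1$ and any deterministic compact interval $I$ of length at most $w$,
\[
\E\osc(M,T_k+I)^q\le C(s^qw^{q/2}+\kappa_qw).
\]
In particular, $\|D_k(u)\|_4\le C\br u^{1/2}$.
\end{lemma}

\begin{proof}
If $k\le0$ or the sampling is independent, this is \eqref{kun}. Let $k\ge1$ and $\mu<\infty$. Inequality \eqref{kun} covers the part of $T_k+I$ to the right of $T_k$, by the strong Markov property. It also covers the part to the left of $0$, since $T_k$ is independent of $(L_t)_{t\le0}$. There remains $K=(T_k+I)\cap[0,T_k]$.

Put $b=\lceil2w/\lambda_0\rceil$, $g=\lceil k/b\rceil$ and $\tau_j=T_{(k-jb)^+}$. For $1\le j\le g$, let group $j$ consist of the cycles with indices in $((k-jb)^+,k-(j-1)b]$. It occupies the interval $[\tau_j,\tau_{j-1}]$. The groups are independent, and those with $j<g$ contain $b$ cycles each. By \eqref{exp}, any $i\ge1$ consecutive groups of the latter kind have total length at most $w$ with probability at most $e^{-i}$. This has two consequences. First, the variables
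\[
N_j=2+\#\{i\ge1:\ j+i<g,\ \tau_j-\tau_{j+i}\le w\}
\]
satisfy $\E N_j^q\le C$. Second, restarting at the first visit shows that the expected number of $j$ for which $y_j:=T_k-\tau_{j-1}$ lies in a given interval of length $w$ is at most $C$.

Let $o_j=\osc(M,K\cap[\tau_j,\tau_{j-1}])$, with $o_j=0$ if this set is empty. If group $j$ meets $K$, let $n_j$ be the number of groups $j'\ge j$ that meet $K$. The $n_j$ are distinct positive integers, and $n_j\le N_j$. H\"older's inequality with weights $n_j$ therefore gives
\[
\osc(M,K)^q\le\Big(\sum_jo_j\Big)^q\le C\sum_jN_j^q\,o_j^q .
\]
Now $N_j$ depends only on the groups $j'>j$, and $o_j$ only on the groups $j'\le j$. Hence it suffices to bound $\sum_j\E o_j^q$.

Let $O_{j,i}$ be the oscillation of $M$ over $(\tau_j+[iw,(i+1)w])\cap[\tau_j,\tau_{j-1}]$, and let $K_{j,i}=[iw,(i+1)w]-I-(\tau_{j-1}-\tau_j)$, an interval of length at most $2w$. Then
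\[
o_j^q\le C\sum_{i\ge0}O_{j,i}^q\one\{y_j\in K_{j,i}\}.
\]
The family $(O_{j,i},K_{j,i})_i$ is a function of group $j$. It is thus independent of $y_j$, and its law is the same for all $j<g$. Sum over $j<g$ using the second consequence above, and drop the indicator for $j=g$. By \eqref{grid} we obtain
\[
\sum_j\E o_j^q\le C\sum_i(\E O_{1,i}^q+\E O_{g,i}^q)\le C(s^qw^{q/2-1}+\kappa_q)\,b\mu .
\]
As $b\le Cw$, the claim follows.
\end{proof}

\begin{lemma}\label{inc}
Under $(W_\delta)$, for $k,r\ge1$ and $u\in\R$,
\[
\E|D_{k+r}(u)-D_k(u)|^4\le Cr^{1+\delta}\br u^{1-\delta}.
\]
\end{lemma}

\begin{proof}
The variable $\tau=T_{k+r}-T_k$ is a stopping time of $(\F_{T_k+t})_{t\geq0}$, and $L'=L_{T_k+\cdot}-L_{T_k}$ is a L\'evy process for this filtration. If $u>0$, then
\[
D_{k+r}(u)-D_k(u)=\big(L'_{(\tau-u)^+}-L'_\tau\big)+\big(L_{T_k-u+\tau\wedge u}-L_{T_k-u}\big).
\]
By \eqref{grid} with $w=u$, the first term has fourth moment at most $C\E[\tau(1+\tau\wedge u)]$. Since $\tau$ is independent of $(\xi_j)_{j\le k}$, Lemma \ref{osc} bounds that of the second by $C\E(1+\tau\wedge u)^2$.

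If $u<0$, the difference equals $\int(\one_{(\tau,\tau+|u|]}-\one_{(0,|u|]})\dd L'$. The integrand is predictable, has modulus one on a set of measure $2(\tau\wedge|u|)$ and vanishes elsewhere, so \eqref{kun} applies. In both cases the fourth moment is at most $C(1+\E\tau+|u|^{1-\delta}\E\tau^{1+\delta})$. Finally, $\E\tau^{1+\delta}\le Cr^{1+\delta}$.
\end{proof}

Let $J\in\N$. We call a sequence $(Z_k)_{k\ge1}$ that is bounded in $L^q$ \emph{$J$-local in $L^q$} if, for every $j\ge J$, there is a measurable function $\phi_j$ such that
\[
Z_k^{[j]}:=\phi_j(\xi_{k-j+1},\dots,\xi_{k+j})\quad\text{satisfies}\quad\sup_{k\ge1}\|Z_k-Z_k^{[j]}\|_q\le Ce^{-cj}.
\]
Below, $I$ denotes a set of consecutive positive integers.

\begin{lemma}\label{loc}
Let $(Z_k)$ be $J$-local in $L^q$, where $q\in\{2,4\}$, and put $\beta(r)=\sup_{|I|\le r}\|\sum_{k\in I}Z_k\|_q$. Then $z=\lim_k\E Z_k$ exists, and $n^{-1/2}\sum_{k=1}^n(Z_k-z)$ has property \textup{(N)}. Moreover, for $|I|=n$ and $r=n\wedge J$,
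\begin{equation}\label{locb}
\Big\|\sum_{k\in I}(Z_k-z)\Big\|_q\le C\sqrt n+C\sqrt{n/r}\,\beta(r),
\end{equation}
where $C$ depends only on the constants in the definition of locality.
\end{lemma}

\begin{proof}
The sequence $(Z_k^{[j]})_{k\ge j}$ is stationary. Hence $|\E Z_k-\E Z_l|\le Ce^{-ck}$ for $l\ge k\ge J$. So $z$ exists and $\sum_{k>J}|\E Z_k-z|\le C$. Also $r|z|\le\beta(r)$ for every $r$, which proves \eqref{locb} for $n\le J$. For $n>J$ we get $|\sum_{k\in I}(\E Z_k-z)|\le2\beta(J)+C$, so it suffices to bound the sum of the $Z_k^\circ:=Z_k-\E Z_k$.

The sequence $Z^{[j+1]}-Z^{[j]}$ is $(2j+1)$-dependent. Splitting into residue classes modulo $2j+2$ and using Burkholder's inequality, its centred sum over any $I$ has norm at most $Cje^{-cj}\sqrt{|I|}$. By telescoping,
\begin{equation}\label{tel}
\Big\|\sum_{k\in I}(Z_k-Z_k^{[j]})^\circ\Big\|_q\le C\sqrt{|I|}\sum_{i\ge j}ie^{-ci},\qquad j\ge J.
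\end{equation}
Cut $I$ into consecutive blocks of length $J$, the last one possibly shorter. By \eqref{tel}, the centred sum of $Z^{[J]}$ over a block has norm at most $2\beta(J)+C\sqrt J$. The block sums are $2$-dependent, so Burkholder's inequality and \eqref{tel} give \eqref{locb}. Property (N) holds for the centred sums of $Z^{[j]}$, by the central limit theorem for stationary finitely dependent sequences \cite[Theorem 6.4.2]{BD}. It passes to $Z$ by \eqref{tel}.
\end{proof}

For $u,v\in\R$ we write from now on $U=\br u\wedge\br v$ and $V=\br u\vee\br v$.

\begin{lemma}\label{Dloc}
Let $\mu<\infty$, or let the sampling be independent. Then $(D_k(u))_k$ is $\lceil C\br u\rceil$-local in $L^4$. Put $m(u)=\lim_k\E D_k(u)$ and $\oD_k(u)=D_k(u)-m(u)$. Then $(\oD_k(u)\oD_{k+p}(v))_k$ is $\lceil CV\rceil$-local in $L^2$. The constants do not depend on $u$ or $v$.
\end{lemma}

\begin{proof}
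Define $D_k^{[j]}(u)$ by replacing $T_k-u$ with the nearest point of $[T_{k-j},T_{k+j}]$. For $u>0$,
\[
|D_k(u)-D_k^{[j]}(u)|\le\one\{T_k-T_{k-j}\le u\}\,\osc(L,T_{k-j}+[-u,0]),
\]
and the two factors are independent. The case $u<0$ is symmetric. By \eqref{exp} and Lemma \ref{osc}, the error has $L^4$-norm at most $C\br u^{1/2}e^{(|u|-\lambda_0j)/4}$. This is at most $Ce^{-\lambda_0j/16}$ for $j\ge2\br u/\lambda_0$. For the product, use $\oD_k^{[j-p]}(u)\oD_{k+p}^{[j-p]}(v)$ and H\"older's inequality. The extra factor $V^{1/2}\le Cj^{1/2}$ is absorbed by the exponential.
\end{proof}

Under the same hypothesis, let $f\in\V_{1/2}$. By \eqref{rep} and dominated convergence, $(Y_k)$ is bounded in $L^4$, and the limits
\[
m=\lim_{k\to\infty}\E Y_k=\int m(u)\dd f(u),\qquad\gamma(p)=\lim_{k\to\infty}\cov(Y_k,Y_{k+p})
\]
exist. If $f$ also has compact support, then $(Y_k)$ is $J$-local in $L^4$ for some $J$. Under independent sampling, $m=0$ and $\gamma(p)=\E\gamma_X(T_p)$ for every $f\in L^2(\R)$.

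Finally, we compare $Y$ with a discrete time linear process. Assume $(W_\delta)$ with $\delta>0$, and put $\eps_j=L_{T_j}-L_{T_{j-1}}$ for $j\in\Z$. These variables are independent. By Wald's identities they have mean zero and variance $\sigma^2\mu$, and by \eqref{kun} they are bounded in $L^{2+2\delta}$. Define
\[
\Lambda_k(u)=\sum_ie_u((k-i)\mu)\,\eps_i,\qquad
\Gamma_k(u,v)=\sum_{i\ne j}e_u((k-i)\mu)\,e_v((k+p-j)\mu)\,\eps_i\eps_j .
\]

\begin{lemma}\label{lin}
Assume $(W_\delta)$ with $\delta>0$, and put $\theta=\delta/42$. There are constants $\omega(u,v)$ such that, for all $k\ge1$,
\begin{align*}
\|D_k(u)-\Lambda_k(u)\|_2&\le C\br u^{1/2-\theta},\\
\|\oD_k(u)\oD_{k+p}(v)-\Gamma_k(u,v)-\omega(u,v)\|_2&\le CU^{1/2-\theta}V^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
Write $x=\br u$, $D=D_k(u)$, $\Lambda=\Lambda_k(u)$ and $d=\lceil u/\mu\rceil$. Then $\Lambda=L_{T_{k-d}}-L_{T_k}$. Put $w=x^{1-\delta/3}$ and $G=\{|T_{k-d}-T_k+d\mu|\le w\}$. The von Bahr--Esseen inequality gives
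\[
P(G^c)\le Cxw^{-1-\delta}\le Cx^{-\delta/2}.
\]
On $G$, $|D-\Lambda|$ is at most the oscillation of $L$ over $T_k-u+[-w-\mu,w+\mu]$. We use Lemma \ref{osc} on $G$ and the Cauchy--Schwarz inequality on $G^c$, and obtain $\|D-\Lambda\|_1\le Cx^{1/2-\delta/6}$.

To pass to $L^4$, split $D=D'+D''$, where $D''$ is the contribution of the compensated jumps exceeding $\sqrt x$ in modulus. For these jumps $s^2\le C/x$, and for the remainder $\kappa_8\le Cx^2$. So Lemma \ref{osc} gives $\|D''\|_4\le Cx^{1/4}$ and $\|D'\|_8\le Cx^{1/2}$.

Let $\eps_i^u$ be the centred version of $\eps_i\one\{|\eps_i|\le x^{1/4}\}$, so that $\|\eps_i-\eps_i^u\|_2\le Cx^{-\delta/4}$. Let $\Lambda'=\Lambda_k'(u)$ be $\Lambda$ with $\eps_i^u$ in place of $\eps_i$. Then $\|\Lambda-\Lambda'\|_2\le Cx^{1/2-\delta/4}$, and $\|\Lambda'\|_8\le Cx^{1/2}$ by Rosenthal's inequality. It follows that $\|D'-\Lambda'\|_1\le Cx^{1/2-\delta/6}$. The inequality $\|\cdot\|_4\le\|\cdot\|_1^{1/7}\|\cdot\|_8^{6/7}$ now yields
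\[
\|D_k(u)-\Lambda_k'(u)\|_4\le C\br u^{1/2-\theta}.
\]
This proves the first claim and shows that $|m(u)|\le C\br u^{1/2-\theta}$.

By H\"older's inequality we may therefore replace $\oD_k(u)\oD_{k+p}(v)$ by $\Lambda'_k(u)\Lambda'_{k+p}(v)$ in the second claim. For independent pairs $(\eta_i,\eta_i')$ of centred variables,
\[
\Big\|\sum_{i\ne j}\eta_i\eta'_j\Big\|_2^2\le2\sum_i\|\eta_i\|_2^2\sum_j\|\eta'_j\|_2^2 .
\]
Hence the off-diagonal part of $\Lambda'_k(u)\Lambda'_{k+p}(v)$ is within $CU^{1/2-\delta/4}V^{1/2}$ of $\Gamma_k(u,v)$ in $L^2$. The diagonal part is a sum of at most $CU$ independent terms $\pm\eps_i^u\eps_i^v$. Each product $\eps_i^u\eps_i^v$ has variance at most $CU^{1/2}$ and mean $\sigma^2\mu+O(U^{-\delta/4})$. So the diagonal part is within $C(U^{3/4}+U^{1-\delta/4})$ of $\omega(u,v):=\sigma^2\mu\sum_ie_u(i\mu)e_v((i+p)\mu)$.
\end{proof}

\section{Sample Mean}

We first bound partial sums of the observations. For $f\in\V_{1/2}$ and $\mu<\infty$, put
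\[
\psi_i=f(i\mu),\qquad\Psi_i=\sum_{k=1}^n\psi_{k-i},\qquad i\in\Z .
\]

\begin{proposition}\label{meanb}
\textup{(a)} If $\mu<\infty$ and $|I|=n$, then
\begin{equation}\label{m1}
\Big\|\sum_{k\in I}\oD_k(u)\Big\|_4\le C\sqrt{n\br u(n\wedge\br u)} .
\end{equation}
\textup{(b)} Assume $(W_\delta)$ with $\delta>0$, and let $f\in\V_\alpha$ with $\alpha\in[1/2,1]$. Then $|\Psi|_\infty\le Cn^{1-\alpha}[f]_\alpha$, $|\Psi|_2\le Cn^{3/2-\alpha}[f]_\alpha$, and
\begin{equation}\label{m2}
\Big\|n(\oY_n-m)-\sum_i\Psi_i\eps_i\Big\|_2\le C\big(\sqrt n+n^{3/2-\alpha-\theta}\big)[f]_\alpha .
\end{equation}
\end{proposition}

\begin{proof}
Part (a) is \eqref{locb} with $\beta(r)\le Cr\br u^{1/2}$. In (b), Minkowski's inequality allows us to take $f=e_u$. Write $x=\br u$. Then $|\Psi|_\infty\le C(n\wedge x)$ and $|\Psi|_1\le Cnx$, which gives the first two bounds. Apply \eqref{locb} to $D_k(u)-\Lambda_k(u)$, using Lemma \ref{lin}. The left side of \eqref{m2} is at most
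\[
C\sqrt{n(n\wedge x)}\,x^{1/2-\theta}\le C\sqrt n\,(n\wedge x)^{1-\alpha-\theta}x^\alpha ,
\]
and $1\le n\wedge x\le n$.
\end{proof}

\begin{theorem}\label{mean}
Let $\mu<\infty$.

\textup{(a)} If $f\in\V_{3/4}$, then $n^{1/4}(\oY_n-m)\to0$ in $L^2$.

\textup{(b)} If $f\in\V_1$, then $\sqrt n(\oY_n-m)$ has property \textup{(N)}.
\end{theorem}

\begin{proof}
After division by $n^{3/4}$, the right side of \eqref{m1} is at most $C\br u^{3/4}$ and tends to zero for each $u$. Dominated convergence gives (a). By \eqref{m1} we also have $\|\sqrt n(\oY_n-m)\|_2\le C[f]_1$. Property (N) holds for the kernels $f_N$ by Lemma \ref{loc}, and it passes to $f$ by \eqref{taper}.
\end{proof}

\begin{remark}\label{jump}
The mean $m$ need not vanish. Let $B$ be a Borel set with $0<\lambda:=\nu(B)<\infty$, and sample at the jumps of $L$ with size in $B$. Let $\Delta$ have law $\nu(\cdot\cap B)/\lambda$ and be independent of $X$. Seen from $T_k$, the other sampling times converge to a two-sided Poisson process, and the remaining part of $L$ is independent of them. Hence $Y_k\dcon X_0+f(0)\Delta$ for compactly supported $f\in\V_{1/2}$, and by \eqref{taper} for all $f\in\V_{1/2}$. In particular,
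\[
m=f(0)\,\E\Delta,\qquad\gamma(0)=\gamma_X(0)+f(0)^2\,\var\Delta .
\]
\end{remark}

\section{Sample Autocovariance}

Let $Y^f$ denote the observations for the kernel $f$, and $m_f$ their limiting mean. For two kernels put $\gamma_{f,g}(p)=\lim_k\cov(Y_k^f,Y_{k+p}^g)$ and
\begin{align*}
S_n^p(f,g)&=\sum_{k=1}^n\big[(Y_k^f-m_f)(Y_{k+p}^g-m_g)-\gamma_{f,g}(p)\big],\\
Q_n^p(f,g)&=\sum_{k=1}^n\sum_{i\ne j}f((k-i)\mu)\,g((k+p-j)\mu)\,\eps_i\eps_j .
\end{align*}
The second form is used only under $(W_\delta)$ with $\delta>0$. Both are bilinear. For $f,g\in\V_{1/2}$, each is the integral of its value at $(e_u,e_v)$ against $\mathrm df(u)\dd g(v)$. With $R_f(l)=\sum_if(i\mu)f((i+l)\mu)$, orthogonality of the products $\eps_i\eps_j$, $i<j$, gives
\begin{equation}\label{Q}
\|Q_n^p(f,g)\|_2^2\le C\sum_{k,l=1}^nR_f(k-l)R_g(k-l).
\end{equation}

The next lemma is the main estimate. The gain $x^\chi$ over the bound from H\"older's inequality is what allows long memory.

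\begin{lemma}\label{key}
Assume $(W_\delta)$ with $\delta\in[0,1/2]$. Put $\chi=(1+\delta)/4$, $r=n\wedge V$ and $x=1\wedge(U/r)$. Then
\[
\|S_n^p(e_u,e_v)\|_2\le C\sqrt{nrUV}\,x^\chi .
\]
\end{lemma}

\begin{proof}
Write $\oD_k(u)\oD_{k+p}(v)=a_kb_k$, where $a_k$ is the factor of scale $U$ and $b_k$ the factor of scale $V$. By \eqref{m1} and Lemmas \ref{osc} and \ref{inc}, for $|I'|\le\ell$,
\[
\Big\|\sum_{k\in I'}a_k\Big\|_4\le C\sqrt{\ell U(\ell\wedge U)},\qquad\|b_k\|_4\le CV^{1/2},\qquad\|b_{k+\ell}-b_k\|_4\le C\ell^\chi V^{1/2-\chi}.
\]
Let $I=\{k_0,\dots,k_0+t-1\}$ with $t\le CV$, and put $\pi_j(k)=k_0+2^j\lfloor(k-k_0)/2^j\rfloor$. For $k\in I$,
\[
b_k=b_{k_0}+\sum_{j\geq0:\,2^j<t}\big(b_{\pi_j(k)}-b_{\pi_{j+1}(k)}\big).
\]
The $j$th summand is constant in $k$ on each of at most $2t/2^j$ intervals of length at most $2^j$. On each of them it is zero or an increment of $b$ over $2^j$ steps. H\"older's inequality on these intervals gives
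\[
\Big\|\sum_{k\in I}a_kb_k\Big\|_2\le Ct\sqrt{UV}\bigg[\Big(1\wedge\frac Ut\Big)^{1/2}+\sum_{\ell=2^j<t}\Big(\frac\ell V\Big)^\chi\Big(1\wedge\frac U\ell\Big)^{1/2}\bigg].
\]
Since $0<\chi<1/2$, the terms of the last sum increase geometrically up to $\ell=U$ and decrease geometrically afterwards. So the sum is at most $C((t\wedge U)/V)^\chi$, and the whole expression is at most $Ct\sqrt{UV}(1\wedge U/t)^\chi$. This bound is increasing in $t$, so it bounds $\beta(t)$. Lemmas \ref{loc} and \ref{Dloc} complete the proof.
\end{proof}

\begin{proposition}\label{bil}
\textup{(a)} If $\mu<\infty$, then $\|S_n^p(f,g)\|_2\le C\sqrt n\,[f]_{3/4}[g]_{3/4}$.

\textup{(b)} Assume $(W_\delta)$ with $\delta>0$. There is $\vartheta\in(0,\theta]$, depending only on $\delta$, such that for all $\alpha\in[1/2,3/4]$,
\[
\|S_n^p(f,g)-Q_n^p(f,g)\|_2\le C\big(\sqrt n+n^{2-2\alpha-\vartheta}\big)[f]_\alpha[g]_\alpha .
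\]
\end{proposition}

\begin{proof}
By Minkowski's inequality it suffices to take $f=e_u$ and $g=e_v$, with $[f]_\alpha[g]_\alpha$ replaced by $(UV)^\alpha$. Part (a) is Lemma \ref{key} with $\delta=0$, since
\[
\sqrt{rUV}\,(U/r)^{1/4}=r^{1/4}U^{3/4}V^{1/2}\le(UV)^{3/4}.
\]

For (b), denote the left side by $\mathcal E$. We have $0\le R_{e_u}(l)\le C\br u\one\{|l|\le C\br u\}$. So \eqref{Q} gives
\[
\|Q_n^p(e_u,e_v)\|_2\le C\sqrt{nUV(n\wedge U)}=C\sqrt{nrUV}\,x^{1/2}.
\]
With Lemma \ref{key}, this shows $\mathcal E\le C\sqrt{nrUV}\,x^\chi$. On the other hand, apply \eqref{locb} to $\oD_k(u)\oD_{k+p}(v)-\Gamma_k(u,v)-\omega(u,v)$. Lemma \ref{lin} gives $\mathcal E\le C\sqrt{nrUV}\,U^{-\theta}$.

Since $\chi>1/4$, there is $t\in(0,1)$ with $(1-t)\chi-t\theta=1/4$. Put $\vartheta=t\theta$. Taking the geometric mean of the two bounds with weights $1-t$ and $t$, and using $U\ge xr$, we find
\[
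\mathcal E\le C\sqrt{nrUV}\,x^{1/4}r^{-\vartheta}.
\]
Finally, $x^{1/4}\le(U/r)^{\alpha-1/2}$ and $V^{1/2}\le V^\alpha r^{1/2-\alpha}$. Thus $\mathcal E\le C\sqrt n\,(UV)^\alpha r^{3/2-2\alpha-\vartheta}$, where $1\le r\le n$.
\end{proof}

\begin{lemma}\label{L2}
If $\mu<\infty$ and $f\in\V_{1/2}$, then $\gamma_X\in L^2(\R)$ if and only if $R_f\in\ell^2$.
\end{lemma}

\begin{proof}
Put $f^\circ(t)=f(\mu\lfloor t/\mu\rfloor)$. Then $f^\circ\in L^2(\R)$, and $f-f^\circ\in L^1(\R)$ because $f$ has bounded variation. By Young's convolution inequality, $\sigma^{-2}\gamma_X$ differs from $\int f^\circ(u)f^\circ(u+\cdot)\dd u$ by a function in $L^2(\R)$. The latter integral is the linear interpolation of the values $\mu R_f(l)$ at the points $l\mu$.
\end{proof}

For independent sampling we use the quantity
\[
\mathcal N(f)^4:=\sum_{k\ge0}\E\Big[\,|f\,f(\cdot+T_k)|_1^2+|f\,f(\cdot+T_k)|_2^2\,\Big].
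\]
We can now state the main result.

\begin{theorem}\label{main}
Let $L$ have mean zero and finite fourth moment, and let $(T_n)$ be any sequence of stopping times with i.i.d.\ cycles as in Section 1. Assume one of the following:
\begin{itemize}
\item[\textup{(A)}] $\E W_1<\infty$ and $f\in\V_{3/4}$;
\item[\textup{(B)}] $\E W_1^{1+\delta}<\infty$ for some $\delta>0$, $f\in\V_\alpha$ for all $\alpha\in[1/2,3/4)$, and $\gamma_X\in L^2(\R)$;
\item[\textup{(C)}] the sampling is independent and $\mathcal N(f)<\infty$.
\end{itemize}
Then, for every $h\in\N_0$, the limits $\mathbf Z_{pq}=\lim_nn^{-1}\E[S_n^p(f,f)S_n^q(f,f)]$, $0\le p,q\le h$, exist, and the following statements hold.

\textup{(a)} $\sqrt n\,\big(\widehat\gamma_n(p)-\gamma(p)\big)_{p=0,\dots,h}\dcon N(0,\mathbf Z)$.

\textup{(b)} If $m=0$, as is the case under \textup{(C)}, the same holds for $\gamma_n^*$. If $\E W_1<\infty$ and $f\in\V_1$, then $\sqrt n(\gamma_n^*(p)-\gamma(p)-m^2)_{p=0,\dots,h}$ has a centred normal limit for any value of $m$.

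\textup{(c)} Let $\gamma(0)>0$, $\rho(p)=\gamma(p)/\gamma(0)$ and $\widehat\rho_n(p)=\widehat\gamma_n(p)/\widehat\gamma_n(0)$. Then
\[
\sqrt n\,\big(\widehat\rho_n(p)-\rho(p)\big)_{p=1,\dots,h}\dcon N(0,\mathbf W),
\]
where $\mathbf W_{pq}=(\mathbf Z_{pq}-\rho(p)\mathbf Z_{0q}-\rho(q)\mathbf Z_{p0}+\rho(p)\rho(q)\mathbf Z_{00})/\gamma(0)^2$. If $m=0$, the same holds for $\rho_n^*(p)=\gamma_n^*(p)/\gamma_n^*(0)$.
\end{theorem}

\begin{proof}
As $(Y_k)$ is bounded in $L^2$, expanding the products gives
\begin{align}
n(\widehat\gamma_n(p)-\gamma(p))&=S_n^p(f,f)-n(\oY_n-m)^2+O_P(1),\label{hat}\\
n(\gamma_n^*(p)-\gamma(p)-m^2)&=S_n^p(f,f)+2mn(\oY_n-m)+O_P(1).\label{star}
\end{align}
For (a) and the first part of (b), it is therefore enough to prove that
\begin{equation}\label{goal}
n^{-1/2}\big(S_n^p(f,f)\big)_{p\le h}\ \text{ has property (N)},\qquad\|n(\oY_n-m)\|_2=o(n^{3/4}).
\end{equation}

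Suppose first that $f\in\V_{1/2}$ has compact support. Then every linear combination of $Y_k-m$ and the $(Y_k-m)(Y_{k+p}-m)$ is local in $L^2$. By Lemma \ref{loc} and the Cram\'er--Wold device, the vector in \eqref{goal} has property (N), jointly with $\sqrt n(\oY_n-m)$. We pass to general kernels by means of the identity
\[
S_n^p(f,f)-S_n^p(g,g)=S_n^p(f-g,f)+S_n^p(g,f-g).
\]

\emph{Case \textup{(A)}.} Take $g=f_N$. Proposition \ref{bil}(a) and \eqref{taper} give the first part of \eqref{goal}, and Theorem \ref{mean}(a) gives the second. If $f\in\V_1$, the approximation also applies to $\sqrt n(\oY_n-m)$, as in Theorem \ref{mean}(b). Property (N) then holds jointly, and \eqref{star} gives the second part of (b).

\emph{Case \textup{(B)}.} We may assume $\delta\le1/2$. Put $\alpha=3/4-\vartheta/2$. By Proposition \ref{bil}(b) and \eqref{Q}, for $g,g'\in\V_\alpha$,
\[
\|S_n^p(g,g')\|_2\le C\sqrt n\,\big([g]_\alpha[g']_\alpha+|R_g|_2^{1/2}|R_{g'}|_2^{1/2}\big).
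\]
By Parseval's identity, $|R_g|_2^{1/2}$ is the $L^4$-norm on the circle of the function with Fourier coefficients $g(j\mu)$. For $g=f$ it is finite by Lemma \ref{L2}. The function belonging to $f_N$ is the $N$th Fej\'er mean of the one belonging to $f$, so $|R_{f-f_N}|_2\to0$. With \eqref{taper}, this gives the first part of \eqref{goal}. The second follows from \eqref{m2}, because $3/2-\alpha-\theta<3/4$ and, for $R_f\in\ell^2$,
\[
|\Psi|_2^2\le n\sum_{|l|<n}|R_f(l)|=o(n^{3/2}).
\]

\emph{Case \textup{(C)}.} Here we may condition on $T=(T_k)$. Let $g,g'$ be kernels with finite $\mathcal N$, and put $g_k=g(T_k-\cdot)$ and $g_k'=g'(T_{k+p}-\cdot)$. The fourth cumulant of four integrals $\int h_i\dd L$ is $\int x^4\nu(\mathrm dx)\int h_1h_2h_3h_4$, cf.\ \cite[Lemma 4.1]{BC}. Hence
\begin{align*}
\var\big(S_n^p(g,g')\mid T\big)&\le C\Big|\sum_{k\le n}g_kg'_k\Big|_2^2+C\Big|\sum_{k\le n}g_k\otimes g'_k\Big|_{L^2(\R^2)}^2\\
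&\le C\sum_{k,l\le n}\big(|g_kg_l|_2|g'_kg'_l|_2+|g_kg_l|_1|g'_kg'_l|_1\big).
\end{align*}
The conditional mean is a centred sum of $p$-dependent variables bounded by $C|g|_2|g'|_2$. By the Cauchy--Schwarz inequality, $\|S_n^p(g,g')\|_2\le C\sqrt n\,\mathcal N(g)\mathcal N(g')$.

If $g$ is supported in $[-N,N]$, then $\mathcal N(g)\le C_N|g|_4$ by \eqref{exp}. Approximating by step functions in $L^4$, we obtain property (N) for $f\one_{[-N,N]}$. Dominated convergence gives $\mathcal N(f\one_{\R\setminus[-N,N]})\to0$, so (N) holds for $f$. Finally, $\sum_k\gamma(k)^2\le\sigma^4\mathcal N(f)^4$, and hence $\|n\oY_n\|_2^2\le2n\sum_{0\le k<n}|\gamma(k)|=o(n^{3/2})$.

Part (c) follows from (a) and (b) by the delta method.
\end{proof}

\begin{remark}
The condition $\mathcal N(f)<\infty$ amounts to the two summability conditions of \cite[Proposition 4.3]{BC} at $p=q=0$. Case (C) therefore contains all parts of \cite[Theorem 4.7]{BC}, and $\mathbf Z$ is the matrix given there. We do not need $\E L_1^4(\log^+|L_1|)^2<\infty$, $\int f^4(\log^+|f|)^2<\infty$, the conditions at the other lags, or the condition $\int|f(u)|\sum_k\E|f(T_k+u)|\dd u<\infty$.
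\end{remark}

For kernels with monotone tails, the condition on $\gamma_X$ in (B) is also necessary, for each individual stopping rule.

\begin{theorem}\label{iff}
Let $\E W_1^{1+\delta}<\infty$ for some $\delta>0$. Let $f\in\V_{1/2}$ be monotone on $(-\infty,-t_0]$ and on $[t_0,\infty)$ for some $t_0$. The following are equivalent:
\begin{itemize}
\item[\textup{(i)}] $\gamma_X\in L^2(\R)$;
\item[\textup{(ii)}] the conclusion of Theorem \ref{main}\textup{(a)} holds for every $h$;
\item[\textup{(iii)}] for some $p\in\N_0$ and some constants $b_n$, the sequence $\sqrt n(\widehat\gamma_n(p)-b_n)$ is tight.
\end{itemize}
If $m=0$, then $\widehat\gamma_n$ may be replaced by $\gamma_n^*$ in \textup{(iii)}.
\end{theorem}

\begin{proof}
We may assume $\delta\le1/2$. Put $\psi^k=(\psi_{k-i})_{i\in\Z}$, so that $\Psi=\sum_{k\le n}\psi^k$. Consider the matrices
\[
M_n=\sum_{k=1}^n\psi^k\otimes\psi^k,\qquad
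\widehat M_n=M_n-\frac{\Psi\otimes\Psi}n=\sum_{k=1}^n\Big(\psi^k-\frac\Psi n\Big)\otimes\Big(\psi^k-\frac\Psi n\Big).
\]
As operators, $0\le\widehat M_n\le M_n$. Their Hilbert--Schmidt norms thus satisfy
\[
|\widehat M_n|_2^2\le|M_n|_2^2=\sum_{k,l=1}^nR_f(k-l)^2 .
\]

\emph{Step 1.} We show that, for $\beta>0$,
\begin{equation}\label{decay}
|\widehat M_n|_2=O(n^{2-2\beta})\quad\Longrightarrow\quad f(t)=O(|t|^{-\beta}).
\end{equation}
By monotonicity, the latter gives $f\in\V_\alpha$ for $1/2\le\alpha<\beta$.

Take $n=7N$ with $N$ large, and let $z\in\ell^2$ be the indicator of $\{-N+1,\dots,0\}$. Put $y_k=(\psi^k,z)=\psi_k+\dots+\psi_{k+N-1}$. For $N\le k<2N$, monotonicity gives $|y_k-y_{k+5N}|\ge N|\psi_{3N}-\psi_{6N}|$. With $\bar y$ the average of $y_1,\dots,y_n$, we get
\[
|\widehat M_n|_2\ge\frac{(\widehat M_nz,z)}N=\frac1N\sum_{k=1}^n(y_k-\bar y)^2\ge\frac{N^2}2(\psi_{3N}-\psi_{6N})^2 .
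\]
So $|\psi_{3N}-\psi_{6N}|\le CN^{-\beta}$. Summing over $N,2N,4N,\dots$ gives $|\psi_{3N}|\le CN^{-\beta}$, which settles the right tail. The substitution $(k,i)\mapsto(n+1-k,n+1-i)$ settles the left tail.

If (i) holds, then $|M_n|_2=O(\sqrt n)$ by Lemma \ref{L2}. Now \eqref{decay} with $\beta=3/4$ shows that (B) holds, and (ii) follows. Clearly (ii) implies (iii). From here on we assume (iii).

\emph{Step 2.} Suppose that $f\in\V_\alpha$ for some $\alpha\in[1/2,3/4]$, and put $r_n=\sqrt n+n^{2-2\alpha-\vartheta}$. We show that $|\widehat M_n|_2=O(r_n)$.

By Proposition \ref{bil}(b), $S_n^p(f,f)=Q_n^p(f,f)+O_P(r_n)$. The sequence $(\psi_{i+p}-\psi_i)_i$ is summable and $R_f$ is bounded. So \eqref{Q} gives $Q_n^p(f,f)=Q_n^0(f,f)+O_P(\sqrt n)$. By Proposition \ref{meanb}(b),
\[
n(\oY_n-m)^2=\frac1n\Big(\sum_i\Psi_i\eps_i\Big)^2+O_P(r_n).
\]
The diagonal of this square is nearly constant, since the von Bahr--Esseen inequality gives
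\[
\Big\|\frac1n\sum_i\Psi_i^2(\eps_i^2-\sigma^2\mu)\Big\|_{1+\delta}\le\frac Cn\big(|\Psi|_\infty^{2\delta}|\Psi|_2^2\big)^{1/(1+\delta)}\le Cn^{2-2\alpha-\delta/(1+\delta)}\le Cr_n .
\]
Put $\widehat Q_n=\sum_{i\ne j}\widehat M_n(i,j)\eps_i\eps_j$. By \eqref{hat} and (iii), there are constants $b_n'$ with $\widehat Q_n-b_n'=O_P(r_n)$.

Let $q=2+2\delta$. Two applications of Burkholder's inequality give $\|\widehat Q_n\|_q\le C\|\widehat Q_n\|_2$. As $\widehat Q_n$ is centred, also $\|\widehat Q_n-b'_n\|_q\le C\|\widehat Q_n-b'_n\|_2$. The Paley--Zygmund inequality then gives
\[
P\big(|\widehat Q_n-b_n'|\ge\tfrac12\|\widehat Q_n-b_n'\|_2\big)\ge c .
\]
Consequently $\|\widehat Q_n\|_2\le\|\widehat Q_n-b_n'\|_2=O(r_n)$. This bounds the off-diagonal part of $\widehat M_n$, because $\|\widehat Q_n\|_2^2=2\sigma^4\mu^2\sum_{i\ne j}\widehat M_n(i,j)^2$. For the diagonal, $0\le\widehat M_n(i,i)\le M_n(i,i)\le|\psi|_2^2$ and $\sum_iM_n(i,i)=n|\psi|_2^2$. Thus $\sum_i\widehat M_n(i,i)^2=O(n)$, and the claim is proved.

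\emph{Step 3.} By Step 2 and \eqref{decay}, $f\in\V_\alpha$ implies $f\in\V_{\alpha'}$ for all $\alpha'\in[1/2,\min(3/4,\alpha+\vartheta/2))$. Starting from $\alpha=1/2$, we reach $\alpha\ge3/4-\vartheta/2$ in finitely many steps. Then $|\widehat M_n|_2=O(\sqrt n)$ and $f(t)=O(|t|^{-3/4})$. It follows that $|R_f(l)|\le C\br l^{-1/2}$, so
\[
|M_n-\widehat M_n|_2=n^{-1}|\Psi|_2^2\le\sum_{|l|<n}|R_f(l)|=O(\sqrt n).
\]
Hence $|M_n|_2^2=O(n)$. Fatou's lemma gives $R_f\in\ell^2$, and (i) follows from Lemma \ref{L2}.

If $m=0$, Steps 2 and 3 apply to $\gamma_n^*$, with \eqref{star} in place of \eqref{hat} and $M_n$ in place of $\widehat M_n$. The converse is Theorem \ref{main}(b).
\end{proof}

\begin{remark}\label{ex}
Let $f$ be right-continuous and of bounded variation, with $f=0$ on $(-\infty,0)$, and assume $(W_\delta)$ with $\delta>0$.

(a) Let $f(t)=t^{-\beta}$ for large $t$, where $1/2<\beta<1$. Then $\gamma_X(t)\asymp t^{1-2\beta}$, so the central limit theorem holds exactly when $\beta>3/4$. Similarly, for $f(t)=t^{-3/4}(\log t)^{-\beta'}$ it holds exactly when $\beta'>1/4$. Remarks 4.5 and 4.8(b) of \cite{BC} assert that decay of any order $\beta>1/2$ suffices. Theorem \ref{iff} shows that this fails for $\beta\le3/4$, even for independent Poisson sampling. The convolution bound used there is valid only for $\beta>1$.

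(b) Let $f(t)=t^{-\beta}$ for large $t$, where $3/4<\beta<1$. Then $|\Psi|_2\asymp n^{3/2-\beta}$ and $|\Psi|_\infty=O(n^{1-\beta})$. By Lyapunov's theorem and \eqref{m2} with $\alpha$ close to $\beta$, the sequence $n(\oY_n-m)/|\Psi|_2$ has a non-degenerate normal limit. If $m\ne0$, as can happen by Remark \ref{jump}, then \eqref{star} shows that $\gamma_n^*(p)$ has fluctuations of exact order $n^{1/2-\beta}$. Those of $\widehat\gamma_n(p)$ are $O_P(n^{-1/2})$. Under independent sampling the two statistics have the same limit law.
\end{remark}

\begin{remark}
Case (C) requires neither a moment of $W_1$ nor regularity of $f$. Under dependent sampling both are needed in some form.

(a) Let $L$ be a compensated compound Poisson process with $\nu(\{2^j\})=2^{-4j}j^{-4}$ for $j\ge1$, and let $f=\one_{[0,1)}$. Then $L$ and $f$ satisfy the assumptions of \cite{BC}. In each cycle, draw $K$ independently with $P(K=j)=15\cdot2^{-4j}$, let one time unit pass, and stop at the next jump of size $2^K$. For every $0<s<1$,
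\[
\E W_1^s\le1+C\sum_j2^{-4j}(2^{4j}j^4)^s<\infty .
\]
The variables $Y_k=L_{T_k}-L_{T_k-1}$ are i.i.d. We have $Y_1\ge2^K-\int x\,\nu(\mathrm dx)$, so $\E Y_1^4=\infty$. Also $Y_1$ is at most $2^K$, plus the sum of the jumps in $(0,1]$, plus the sum of the jumps of sizes other than $2^K$ in $(T_1-1,T_1]$. Given $K$, the jumps of these other sizes are independent of $T_1$, so $\E Y_1^2<\infty$. Up to $O_P(1)$, $n\widehat\gamma_n(0)$ is thus a sum of i.i.d.\ variables of infinite variance. Hence $\sqrt n(\widehat\gamma_n(0)-b_n)$ is not tight for any choice of $b_n$.

(b) Let $L$ be a compensated Poisson process and $f(t)=t^{-1/5}\one_{(0,1)}(t)$. These also satisfy the assumptions of \cite{BC}. Stop after the next jump, with an independent delay $\tau$ that has a density on $(0,1)$ and satisfies $\E\tau^{-1/5}=\infty$. Then $W_1$ has exponential moments, but $Y_1\ge\tau^{-1/5}-C$ is not integrable.
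\end{remark}

\section{An Application to the Ornstein--Uhlenbeck Process}

Let $f(t)=e^{-at}\one_{[0,\infty)}(t)$ with $a>0$. This kernel lies in every $\V_\alpha$. Consider any stopping rule with $\mu<\infty$ and $\gamma(0)>0$. Then
\[
Y_k=A_kY_{k-1}+H_k,\qquad A_k=e^{-aW_k},\quad H_k=\int_{(T_{k-1},T_k]}e^{-a(T_k-s)}\dd L_s .
\]
The pair $(A_k,H_k)$ is a function of $\xi_k$, and is therefore independent of $Y_{k-1}$. Put $B_k=H_k-m(1-A_k)$. Then $B_k\in L^4$, $\E B_k=0$ and $Y_k-m=A_k(Y_{k-1}-m)+B_k$. It follows that
\[
\rho:=\rho(1)=\E e^{-aW_1},
\]
exactly as under independent sampling. The autocorrelation of the \emph{centred} observations is thus unaffected by the dependence.

This is not true of the uncentred statistic. For exponential waiting times of rate $\lambda$, the estimators in \cite[Section 5]{BC} are $\lambda(1/\rho_n^*(1)-1)$ and the same expression with $\lambda$ estimated. By \eqref{star}, both converge in probability to $a\gamma(1)/(\gamma(1)+m^2)$. For the jump times of Remark \ref{jump}, the waiting times are exponential and $m=\E\Delta$. So these estimators are inconsistent unless $\E\Delta=0$.

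Instead, put $G_n(x)=\frac1n\sum_{k=1}^ne^{-xW_{k+1}}$, and let $\widetilde a_n$ solve $G_n(\widetilde a_n)=\widehat\rho_n(1)$. Since $\|A_1\|_4<1$, the recursion $\zeta_k=A_k\zeta_{k-1}+B_k$ has a stationary ergodic solution $(\zeta_k)_{k\ge0}$ in $L^4$, with $\zeta_0$ independent of $(\xi_k)_{k\ge1}$.

\begin{theorem}\label{OU}
With probability tending to one, $\widetilde a_n$ exists and is unique, and
\[
\sqrt n(\widetilde a_n-a)\dcon N(0,\tau^2),\qquad
\tau^2=\frac{\E\big[(\zeta_0^2-\gamma(0))(A_1-\rho)+\zeta_0B_1\big]^2}{\gamma(0)^2\,\big(\E[W_1e^{-aW_1}]\big)^2}.
\]
\end{theorem}

\begin{proof}
The norm $\|Y_k-m-\zeta_k\|_4$ decays geometrically, so $\E\zeta_0=0$ and $\E\zeta_0^2=\gamma(0)$. By \eqref{hat} and Theorem \ref{mean}(b),
\begin{equation}\label{ou1}
\widehat\gamma_n(1)-\rho\,\widehat\gamma_n(0)=\frac1n\sum_{k=1}^n\big[\zeta_k^2(A_{k+1}-\rho)+\zeta_kB_{k+1}\big]+O_P(n^{-1}).
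\end{equation}
Both $\widehat\gamma_n(0)-\gamma(0)$ and $G_n(a)-\rho$ are $O_P(n^{-1/2})$. Hence
\[
\widehat\gamma_n(0)\big(\widehat\rho_n(1)-G_n(a)\big)=\frac1n\sum_{k=1}^n\big[(\zeta_k^2-\gamma(0))(A_{k+1}-\rho)+\zeta_kB_{k+1}\big]+O_P(n^{-1}).
\]
The summands are square integrable, stationary and ergodic martingale differences, so they obey the central limit theorem. Almost surely, $G_n$ is strictly decreasing for large $n$. Moreover, $G_n$ and $G_n'$ converge locally uniformly on $(0,\infty)$ to $x\mapsto\E e^{-xW_1}$ and its derivative. This gives existence, uniqueness and consistency of $\widetilde a_n$. The mean value theorem completes the proof.
\end{proof}

\begin{remark}
The estimator $\widetilde a_n$ uses neither the stopping rule nor the law of $W_1$. It also gains under independent Poisson sampling of rate $\lambda$. By \eqref{ou1} and orthogonality, the numerator of $\tau^2$ equals $\gamma(0)^2(\mathbf W_{11}-\var A_1)$. Therefore
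\[
\tau^2=\frac{(\lambda+a)^4}{\lambda^2}\,\mathbf W_{11}-a^2\,\frac{(\lambda+a)^2}{\lambda(\lambda+2a)} .
\]
This is strictly smaller than the variance $\lambda^{-2}(\lambda+a)^4\mathbf W_{11}-a^2$ obtained in \cite[Theorem 5.2]{BC}.
\end{remark}

\section{Conclusion}

The sample autocovariances of a L\'evy driven moving average remain asymptotically normal when the renewal times are produced by an arbitrary stopping rule of finite mean. Dependence changes the limiting mean and covariances, and it makes the mean correction essential. For the kernels and waiting times of Theorem \ref{iff}, it does not move the boundary of the normal regime.

We have not determined whether that equivalence holds under $\E W_1<\infty$ alone. Nor do we treat rules that use the past before the last observation, such as level crossings of $X$, for which the cycles are in general no longer independent.

\begin{thebibliography}{99}
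\bibitem{Ap} D. Applebaum, \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed., Cambridge University Press, 2009.
\bibitem{BFS} F. Bosserhoff, G. Francisci and R. Stelzer, Estimation of L\'evy-driven CARMA models under renewal sampling, arXiv:2603.06062, 2026.
\bibitem{BC} D.-P. Brandes and I. V. Curato, On the sample autocovariance of a L\'evy driven moving average process when sampled at a renewal sequence, \emph{J. Statist. Plann. Inference} 203 (2019), 20--38. Numbering and statements refer to arXiv:1804.02254 (April 2018).
\bibitem{BCS} D.-P. Brandes, I. V. Curato and R. Stelzer, Inheritance of strong mixing and weak dependence under renewal sampling, \emph{J. Appl. Probab.} 60 (2023), 435--451.
\bibitem{BD} P. J. Brockwell and R. A. Davis, \emph{Time Series: Theory and Methods}, 2nd ed., Springer, 1991.
\bibitem{CL} S. Cohen and A. Lindner, A central limit theorem for the sample autocorrelations of a L\'evy driven continuous time moving average process, \emph{J. Statist. Plann. Inference} 143 (2013), 1295--1306.
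\bibitem{DG} D. Duffie and P. Glynn, Estimation of continuous-time Markov processes sampled at random time intervals, \emph{Econometrica} 72 (2004), 1773--1808.
\bibitem{Fu} M. Fukasawa, Realized volatility with stochastic sampling, \emph{Stochastic Process. Appl.} 120 (2010), 829--852.
\bibitem{Ha} E. J. Hannan, The asymptotic distribution of serial covariances, \emph{Ann. Statist.} 4 (1976), 396--399.
\bibitem{HK} L. Horv\'ath and P. Kokoszka, Sample autocovariances of long-memory time series, \emph{Bernoulli} 14 (2008), 405--418.
\bibitem{Ib} I. A. Ibragimov, Some limit theorems for stationary processes, \emph{Theory Probab. Appl.} 7 (1962), 349--382.
\bibitem{NP} M. S. Nielsen and J. Pedersen, Limit theorems for quadratic forms and related quantities of discretely sampled continuous-time moving averages, \emph{ESAIM Probab. Stat.} 23 (2019), 803--822.
\bibitem{OP} M. Ould Haye and A. Philippe, Irregularly observed long-memory L\'evy-driven moving average processes, arXiv:2608.00873, 2026.
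\bibitem{Sp} F. Spangenberg, Limit theorems for the sample autocovariance of a continuous-time moving average process with long memory, arXiv:1502.04851, 2015.
\bibitem{Yo} L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, \emph{Acta Math.} 67 (1936), 251--282.
\end{thebibliography}

\end{document}
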